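# When Variation Can Replace Intervention: Three Theorems on Invariance and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartwright distinguishes two ways of varying a cause: replacing its law, and changing the value of an exogenous cause of it. I determine when the distributions produced by the second fix those produced by the first. The systems may be nonlinear and contain feedback, and a hidden background may alter the shape of every equation. I assume given stable bounds on slopes, sub-Gaussian intercepts, and additive exogenous causes that range over all real values without changing the distribution of the background. Variation of values then determines the effect of one set of variables on another, in every such system, if and only if the graph lacks a configuration I call a fork. For a single cause and effect, this means that the cause lies on no cycle, or on exactly the same cycles as the effect. Where there is a fork, almost every linear Gaussian system within the bounds has a twin that matches it under all variations of values and differs under intervention. For two equations with loop gain at most some constant less than one, as with supply and demand, determination holds without bounds on slopes or tails.

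## 1. Introduction.

### 1.1. The Project.

Cartwright (2003) separates two things that go by the name of intervention. In *causal-law variation* the equation for a quantity is replaced by one that fixes its value. In *variation of values* all the equations stay in place and an additive exogenous cause changes. For linear systems without feedback she offers a test of causal correctness of each kind, and she argues that the tests require suitable variation rather than manipulation. She closes by wondering whether the distinction between the two kinds has empirical application. (See also Eberhardt and Scheines 2007.)

Much depends on how the two are related. Interventionists define causal claims by the first kind of variation, while a tax or an added dose supplies only the second. Suppose that a hypothesis correctly predicts the distribution of outcomes under every variation of values. Must it be right about what would happen if a cause were set? I answer this for every graph and every choice of causes and outcomes, in the class of systems described in Section 1.2.

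Some cases are known. Without feedback, an exogenous cause that enters additively permits a control-function argument (Imbens and Newey 2009). Mere monotonicity in the exogenous cause does not suffice (Hoderlein, Holzmann, Kasy, and Meister 2017).

With feedback we have the simultaneous-equations problem of Haavelmo (1943). The closest solutions restrict how the background enters. Rothenhäusler et al. (2015) treat linear equations with constant coefficients. Turkoglu, Sethuraman, and Fekri (2026) treat nonlinear equations with additive noise. Matzkin (2008) and Berry and Haile (2018) allow one scalar error per equation. Masten (2018) treats linear equations with random coefficients. Several of these results ask less of the exogenous variation than I do. For heterogeneous nonlinear curves, Angrist, Graddy, and Imbens (2000) identify weighted averages of slopes.

Here each equation is a random function, with no restriction on the dimension of the background, and the target is the whole distribution under intervention. Theorem 1 is an elementary calculation of what an invariant relation measures. Theorem 2, the main result, is the graphical criterion. Theorem 3 removes the bounds on slopes and tails for two equations.

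### 1.2. The Nature of the Systems.

Let $V$ be a finite set of variables. Let $L$ be a nonnegative $V\times V$ matrix with zero diagonal and spectral radius less than one. Its *graph* has an arrow $k\to j$ when $L_{jk}>0$. A *component* is a strongly connected component of this graph.

A *system* consists of equations
$$x_j=F_j(x)+c_j\qquad(j\in V),$$
where $F:\mathbb R^V\to\mathbb R^V$ is a random continuously differentiable map. A draw of $F$ is a *background*. The $F_j$ may be dependent in any way, so hidden common causes are unrestricted. The class $\mathcal S(L)$ consists of the systems satisfying:

- **A₁: Stability.** $|\partial_kF_j(x)|\le L_{jk}$ for all $j,k,x$, in every background.
- **A₂: Light tails.** $E\exp(\varepsilon|F(0)|^2)<\infty$ for some $\varepsilon>0$.
- **A₃: Epistemic convenience.** The vector $c$ can take any value in $\mathbb R^V$, and the distribution of $F$ is the same for all $c$.

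A₃ adapts Cartwright's condition of the same name. Her second theorems hold the hidden factors fixed. Here only their distribution is fixed, and no background is observed twice.

Throughout, $|\cdot|$ is the maximum norm. The vector $u=(I-L)^{-1}\mathbf 1$ is positive and satisfies $Lu=u-\mathbf 1$. By measuring $x_j$ in units of $u_j$, we may therefore assume that every row of $L$ sums to at most some $\kappa\in(0,1)$.

Any subset of the equations, with the other variables held fixed, is then a contraction and has a unique solution. The solution is continuously differentiable in $c$ and in the held values, and it is 1-Lipschitz in the latter. Its norm is at most a constant times the sum of the norms of $F(0)$, $c$, and the held values.

## 2. Invariance under Variation of Values.

### 2.1. The First Definitions.

A *variation of values* is a choice of $c$. Write $X^c$ for the resulting solution.

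Fix disjoint nonempty sets $S$ (the causes) and $Y$ (the outcomes). A *causal-law variation* replaces the equations for $S$ by $x_S=z$. Write $X[z]$ for the resulting solution when $c=0$. The *effect of $S$ on $Y$* is the family of distributions of $X_Y[z]$, for $z\in\mathbb R^S$.

A *causal claim* is a probability kernel $K(z,\cdot)$ from $\mathbb R^S$ to $\mathbb R^Y$. It is *correct* if $K(z,\cdot)$ is the distribution of $X_Y[z]$ for almost every $z$. It is *invariant* if, for every $c$ supported on $S$, it is a version of the conditional distribution of $X^c_Y$ given $X^c_S$.

### 2.2. The First Theorem.

In each background put $\gamma(z)=z-F_S(X[z])$ and $J(z)=\det D\gamma(z)$.

**Theorem 1.** *In a system of $\mathcal S(L)$, an invariant claim satisfies, for almost every $z$ and all Borel sets $A$,*
$$K(z,A)=\frac{E\big[J(z)\,1_A(X_Y[z])\big]}{E\,J(z)}.$$
*In particular, it is correct if no member of $S$ lies on a cycle, or if the equations are linear with nonrandom slopes.*

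*Proof.* The map $\gamma$ is the identity minus a $\kappa$-contraction. So it is a diffeomorphism, and $J$ is positive and bounded. For $c$ supported on $S$, we have $X^c=X[z]$ exactly when $c_S=\gamma(z)$. Hence for measurable $\phi\ge0$,
$$\int E\,\phi(X^c)\,dc_S=\int E\big[J(z)\phi(X[z])\big]\,dz.$$
By invariance, the left side is the same for $\phi=a(x_S)1_A(x_Y)$ as for $\phi=a(x_S)K(x_S,A)$. Varying $a$, and letting $A$ range over a countable generating algebra, gives the formula.

If no member of $S$ lies on a cycle, $D\gamma$ is triangular in a suitable order, with unit diagonal. If the slopes are constant and nonrandom, so is $J$. Q.E.D.

Invariance thus certifies a weighted version of the effect. In Cartwright's systems the weights are all equal. With feedback they can differ between backgrounds, and they are not observed. The question is whether they can be removed.

## 3. Prediction of Variations and Causal Correctness.

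### 3.1. The Second Definitions.

As in Cartwright's Theorem 2c, we now pass from the invariance of one relation to the predictions of a whole system. For $Z\subseteq V$, say that two systems *agree on $Z$* if they give $X^c_Z$ the same distribution for every $c$ supported on $Z$. Say that *variation on $Z$ determines the effect* if any two systems of $\mathcal S(L)$ that agree on $Z$ have the same effect of $S$ on $Y$.

Let $R=S\cup Y$. For $r,t\in R$, possibly equal, write $r\Rightarrow t$ if there is a directed walk of positive length from $r$ to $t$ with no intermediate vertex in $R$. Call $t$ a *successor* of $r$. These are the directed edges of the usual latent projection onto $R$ (see Bongers et al. 2021).

A *fork* consists of $r,t\in R$ and $y\in Y$ such that

1. $r\Rightarrow y$, $r\Rightarrow t$, and $t\ne y$;
2. $r$, $t$, and some member of $S$ lie in one component.

We allow $r=t$ or $r=y$. One branch of a fork leads to an outcome, and the other feeds back through a cause.

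### 3.2. The Second Theorem.

Call a matrix $B$ *admissible* if $|B_{jk}|<L_{jk}$ on arrows and $B_{jk}=0$ elsewhere.

**Theorem 2.** *For the class $\mathcal S(L)$, the following are equivalent:*

*(a) there is no fork;*

*(b) variation on $S\cup Y$ determines the effect of $S$ on $Y$;*

*(c) variation on $V$ determines the effect of $S$ on $Y$.*

*If there is a fork, then for Lebesgue almost every admissible $B$ and every nonsingular Gaussian vector $N$, the system $F(x)=Bx+N$ has a twin in $\mathcal S(L)$. The two agree on $V$, but for some $y\in Y$ they give different values of $E\,X_y[z]$ for every $z$.*

So the variables outside $R$ can be left unobserved. If varying and observing $R$ does not suffice throughout the class, neither does varying and observing everything.

**Corollary.** *Let $S=\{s\}$ and $Y=\{y\}$, where $s$ is an ancestor of $y$. Variation of values determines the effect in $\mathcal S(L)$ if and only if either $s$ lies on no cycle, or $s$ and $y$ lie on exactly the same cycles.*

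*Proof.* Here $s\Rightarrow y$. So there is a fork exactly when $s\Rightarrow s$, or when both $y\Rightarrow s$ and $y\Rightarrow y$. The first says that some cycle contains $s$ and misses $y$. If there is no such cycle, then $y\Rightarrow s$ says that $s$ lies on a cycle. Finally, $y\Rightarrow y$ says that some cycle contains $y$ and misses $s$. Q.E.D.

For example, the effect is determined in $s\rightleftarrows y$. It is not determined in $h\rightleftarrows s\to y$, in $s\rightleftarrows h\to y$, or in $s\rightleftarrows y\rightleftarrows h$.

Clearly (b) implies (c). Two implications remain.

#### No Fork → Determination

Assume (a), and take two systems that agree on $R$. We treat the components that meet $S$ one at a time, descendants before ancestors. Let $S'$ be the part of $S$ already treated. The inductive hypothesis is:

> (I) For every setting of $S'$ and every $c$ supported on $R\setminus S'$, the variables in $R\setminus S'$ have the same joint distribution in the two systems.

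For $S'=\emptyset$ this is our assumption. For $S'=S$ and $c=0$ it is the desired conclusion.

Let $C$ be the next component. Put
$$S_0=S\cap C,\quad Y_0=Y\cap C,\quad D=S_0\cup Y_0,\quad W=R\setminus(S'\cup C).$$
Fix the setting of $S'$, the vector $c_W$, and a bounded continuous function $b$ on $\mathbb R^W$.

Suppose first that $C=\{s\}$. Then $X_s-c_s$ does not depend on $c_s$. So for continuous $a$ of compact support,
$$\int E[a(X_s)b(X_W)]\,dc_s=\int a(z)\,E[b(X_W)\text{ when }x_s\text{ is set to }z]\,dz.$$
The left side is the same in both systems. By continuity in $z$, (I) extends to $S'\cup\{s\}$.

From now on $C$ has more than one vertex, so every member of $D$ has a successor in $D$.

*Reduction to $D$.* No walk avoiding $S'$ leads from $C$ to $W$. Otherwise, extend it backwards so that it starts in $D$, and let $y$ be its first vertex in $R\setminus C$. All members of $S$ strictly downstream of $C$ belong to $S'$, so $y\in Y$. Some $r\in D$ has $r\Rightarrow y$, and $r$ also has a successor in $D$. This is a fork.

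Thus $X_W$ is unaffected by variations of either kind within $C$. So are the parents of $C$ that lie outside $C$. Substitute the values of these parents, and solve the equations of $O=C\setminus D$ for given $x_D$. We obtain equations
$$x_j=H_j(x_D)+c_j\qquad(j\in D),$$
each of which remains valid when other members of $D$ are set. The random map $H$ satisfies A₂. Implicit differentiation gives $|\partial_kH_j|\le M_{jk}$, where
$$M=L_{DD}+L_{DO}(I-L_{OO})^{-1}L_{OD}.$$
We have $M_{jk}>0$ exactly when $k\Rightarrow j$. Since $L_{OD}\mathbf 1\le(I-L_{OO})\mathbf 1$, the rows of $M$ sum to at most $\kappa$.

If $Y_0$ is empty, the inductive step is finished. Otherwise, for $y\in Y_0$ let $P_y=\{k\in D:k\Rightarrow y\}$, a nonempty set. Put $P=\bigcup_yP_y$ and $Q=D\setminus P$. Because there is no fork, a member of $P_y$ has no successor in $D$ other than $y$. Consequently:

- The sets $P_y$ are disjoint, and $g_y:=H_y$ depends only on $x_{P_y}$.
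- The map $f:=H_{S_0}$ depends only on $x_Q$. The set $Q$ is nonempty, since members of $S_0$ have predecessors in $D$.
- The relation $\Rightarrow$ has no cycle within $Y_0$, since such a cycle could not reach $S_0$.

Say that a map *annihilates* a signed measure if the image of the measure under the map is zero.

**Lemma 1.** *Let $\mu$ be a finite signed measure on the $C^1$ maps $H$ with $|\partial_kH_j|\le M_{jk}$, and suppose $\int e^{\varepsilon|H(0)|^2}d|\mu|<\infty$ for some $\varepsilon>0$. Suppose that, for every $c$, the map taking $H$ to the solution of $x=H(x)+c$ annihilates $\mu$. Then so does $H\mapsto H_{Y_0}(x)$, for every $x$.*

The lemma completes the induction. In each system, weight the distribution of $H$ by $b(X_W)$, and let $\mu$ be the difference of the two measures. By (I), the lemma applies.

Set $x_{S_0}=z$, and let $X^{z,c}$ solve $x=H_{Y_0}(z,x)+c$ in $\mathbb R^{Y_0}$. Since $Y_0$ contains no cycle, $x\mapsto x-H_{Y_0}(z,x)$ has Jacobian one. So for continuous $\phi$ of compact support,
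$$\iint\phi(X^{z,c},c)\,dc\,d\mu=\iint\phi\big(x,x-H_{Y_0}(z,x)\big)\,d\mu\,dx=0.$$
By continuity in $c$, each $X^{z,c}$ annihilates $\mu$. Since $b$ was arbitrary, this is (I) for $S'\cup S_0$.

*Proof of Lemma 1.* For $g:\mathbb R^d\to\mathbb R$ and a Schwartz function $\phi$ on $\mathbb R^d\times\mathbb R$, put
$$\langle g,\phi\rangle=\int\phi(x,g(x))\,dx.$$
For fixed $\phi$ this is bounded uniformly in $g$. Call $\phi$ *shallow* if
$$\phi(x,w)=\int a(\xi,\alpha)e^{i(\xi\cdot x+\alpha w)}\,d\xi\,d\alpha,$$
where $a$ is smooth with compact support in the open cone $\{\|\xi\|_1<|\alpha|\}$. We first cancel the unknown feedback for shallow functions, and then show that shallow functions suffice.

> **Claim 1.** If each $\phi_y$ is shallow, then $\int\prod_{y\in Y_0}\langle g_y,\phi_y\rangle\,d\mu=0$.

*Proof of Claim 1.* Let $\Phi(x,v)$ be a bounded continuous function on $\mathbb R^D\times\mathbb R^D$ with $\iint|\Phi(x,H(x))|\,dx\,d|\mu|<\infty$. The substitution $c=x-H(x)$ and the hypothesis give
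$$\iint\Phi(x,H(x))\det(I-DH(x))\,dx\,d\mu=\iint\Phi(X^c,X^c-c)\,d\mu\,dc=0.\tag{1}$$
We construct one $\Phi$ for which the $x$-integral on the left equals $\prod_y\langle g_y,\phi_y\rangle$ for every $H$.

Let $a_y$ be the amplitude of $\phi_y$, and let $\zeta=(\xi_y,\alpha_y)_{y\in Y_0}$ range over the product of the cones. Let $\Sigma_\zeta$ be the $D\times D$ matrix whose row $y\in Y_0$ has entries $-\xi_y/\alpha_y$ in the columns $P_y$, with all other entries zero. Its absolute row sums are less than one.

Let $\Lambda_\zeta$ be the $Q\times S_0$ block of $(I-\Sigma_\zeta)^{-1}$. If $x=\Sigma_\zeta x+v$ with $v$ supported on $S_0$, then $|x|$ is attained on $S_0$, where $x=v$. So $\Lambda_\zeta$ has norm at most one.

Choose a smooth $\psi$ on $\mathbb R^Q$, supported in the unit ball, with integral one. Define
$$\Phi(x,v)=\int\frac{\psi(x_Q-\Lambda_\zeta v_{S_0})}{\det(I-\Sigma_\zeta)}\prod_y a_y(\xi_y,\alpha_y)\,e^{i(\xi_y\cdot x_{P_y}+\alpha_yv_y)}\,d\zeta.$$
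Integration by parts in the $\xi_y$ bounds $|\Phi|$ by a constant times $(1+|v_{S_0}|)^n(1+|x_P|)^{-n}$, for every $n$. Also, $\Phi(x,H(x))$ vanishes unless $|x_Q|\le(1+|f(0)|)/(1-\kappa)$. Hence $\int|\Phi(x,H(x))|\,dx$ is bounded by a polynomial in $|H(0)|$, and (1) applies.

Fix $H$ and $x_Q$. For any smooth amplitude $A(\zeta)$ with compact support in the product of the cones, write
$$[A](x_P)=\int A(\zeta)\prod_y e^{i(\xi_y\cdot x_{P_y}+\alpha_yg_y(x_{P_y}))}\,d\zeta.$$
This decreases rapidly in $x_P$. For $k\in P_y$,
$$\partial_k\big[A/(i\alpha_y)\big]=(\partial_kg_y)\,[A]-\big[(\Sigma_\zeta)_{yk}A\big].\tag{2}$$
The left side integrates to zero against any bounded function that does not depend on $x_k$.

Expand $\det(I-DH)$ into monomials. Each monomial contains at most one derivative of $g_y$. Its other factors do not depend on $x_{P_y}$; this is where the absence of forks is used. Applying (2) for each $y$ in turn, we may therefore replace each $\partial_kg_y$ by $(\Sigma_\zeta)_{yk}$, placed inside the $\zeta$-integral, without changing the integral over $x_P$.

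Let $\widetilde{Df}$ be the $D\times D$ matrix with $Df$ in its $S_0\times Q$ block and zeros elsewhere. By Sylvester's determinant identity, the determinant has become
$$\det\big(I-\Sigma_\zeta-\widetilde{Df}\big)=\det(I-\Sigma_\zeta)\,\det\big(I-\Lambda_\zeta Df(x_Q)\big).$$

Now integrate over $x_Q$ first. This is permitted because $x_Q$ and $\zeta$ range over compact sets and the decay in $x_P$ is uniform in $x_Q$. Since $\Lambda_\zeta f$ is a contraction,
$$\int\psi\big(x_Q-\Lambda_\zeta f(x_Q)\big)\det\big(I-\Lambda_\zeta Df(x_Q)\big)\,dx_Q=1.$$
What remains is $\int[\prod_ya_y]\,dx_P=\prod_y\langle g_y,\phi_y\rangle$. Equation (1) proves the claim.

> **Claim 2.** Let $m_1,\dots,m_d>0$ have sum at most $\kappa$. Let $\nu$ be a finite complex measure on the $C^1$ functions $g$ with $|\partial_kg|\le m_k$, and suppose $\int e^{\varepsilon g(0)^2}d|\nu|<\infty$. If $\int\langle g,\phi\rangle\,d\nu=0$ for all shallow $\phi$, then $g\mapsto g(x)$ annihilates $\nu$ for every $x$. Hence $\int\langle g,\phi\rangle\,d\nu=0$ for all Schwartz $\phi$.

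*Proof of Claim 2.* We use Hardy's (1933) theorem: if $h(w)=O(e^{-pw^2})$ and $\int h(w)e^{i\alpha w}dw=O(e^{-q\alpha^2})$ on the real line, where $p,q>0$ and $pq>1/4$, then $h=0$.

Put $\rho_\alpha(x)=\int e^{i\alpha g(x)}d\nu$. For real $\alpha$ this is bounded and jointly continuous. Taking product amplitudes in the hypothesis, and using continuity in $\alpha$, we get
$$\int\theta(x)\rho_\alpha(x)\,dx=0\quad\text{whenever }\hat\theta\in C_c^\infty(\{\|\xi\|_1<|\alpha|\}).\tag{3}$$
For $\eta\in\mathbb R^d$ and $t>0$, let
$$\theta_0(x)=\exp\Big(i\eta\cdot x-\sum_k\frac{m_kx_k^2}{4t}\Big),\qquad G(\alpha)=\int\theta_0(x)\rho_\alpha(x)\,dx.$$
Constants below may depend on $\eta$ and $t$.

We have $|g(x)|\le|g(0)|+\sum_km_k|x_k|$ and $|\beta g(0)|\le\varepsilon g(0)^2+\beta^2/(4\varepsilon)$. Gaussian integration then shows that $G$ is entire, with
$$|G(\alpha+i\beta)|\le\text{const}\cdot e^{t'\beta^2},\qquad t'=\kappa t+\frac1{4\varepsilon}.\tag{4}$$
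Choose $t$ so large that $t'<t$.

Next choose $\lambda$ with $\sqrt\kappa<\lambda<1$. Take a smooth cutoff $\chi$, compactly supported in $\{\|\xi\|_1<1\}$ and equal to one on $\{\|\xi\|_1\le\lambda\}$. For real $\alpha$ with $|\alpha|\ge1$, (3) allows us to replace $\theta_0$ in $G(\alpha)$ by the function $\theta_\alpha$ with
$$\hat\theta_\alpha(\xi)=(1-\chi(\xi/\alpha))\,\hat\theta_0(\xi).$$
Here $\hat\theta_0$ is a constant multiple of $\exp(-t\sum_k(\xi_k-\eta_k)^2/m_k)$. On the support of $\hat\theta_\alpha$, the Cauchy–Schwarz inequality gives
$$\sum_k\xi_k^2/m_k\ \ge\ \|\xi\|_1^2/\kappa\ \ge\ (\lambda^2/\kappa)\,\alpha^2.$$
Since $\lambda^2/\kappa>1$, the derivatives of $\hat\theta_\alpha$ of order at most $d+1$ have $L^1$ norm $O(e^{-t\alpha^2})$. These norms control $\|\theta_\alpha\|_{L^1}$. Therefore
$$G(\alpha)=O(e^{-t\alpha^2})\quad\text{for real }\alpha.\tag{5}$$

Let $h$ have Fourier transform $G(\alpha)e^{-\alpha^2}$. Shifting the contour in the inversion formula and using (4) gives $|h(w)|\le\text{const}\cdot e^{(t'+1)\beta^2+\beta w}$ for every real $\beta$. Minimizing over $\beta$ gives $h(w)=O(e^{-w^2/(4t'+4)})$. By (5), Hardy's theorem applies with
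$$pq=\frac{t+1}{4(t'+1)}>\frac14.$$
So $G=0$. As $\eta$ was arbitrary, $\rho_\alpha=0$ for every real $\alpha$. This proves the claim.

To finish Lemma 1, apply Claim 2 to one $y$ at a time. Take $m_k=M_{yk}$ for $k\in P_y$. Take for $\nu$ the image under $H\mapsto g_y$ of $\mu$ weighted by the bounded factor $\prod_{y'\ne y}\langle g_{y'},\phi_{y'}\rangle$. Each application removes the shallowness requirement from one more $\phi_y$. So the identity in Claim 1 holds for all Schwartz functions.

Finally take $\phi_y(x,w)=a_y(x)b_y(w)$ and let each $a_y$ approach a point mass. This gives $\int\prod_yb_y(g_y(x_{P_y}))\,d\mu=0$ for every $x$ and all Schwartz $b_y$. Lemma 1 follows, and (a) implies (b). Q.E.D.

#### Fork → No Determination

For $y\in Y$, let $\mathcal A_y$ be the set of vertices with a directed path to $y$ that contains no member of $S$. The path may have length zero, so $y\in\mathcal A_y$.

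**Lemma 2.** *If there is a fork, then there are a component $C$ meeting $S$, an outcome $y$, and a vertex $k\in C$ with children $i\in C$ and $j\in\mathcal A_y$, such that $i\notin\mathcal A_y$ or $j\notin C$.*

*Proof.* Let $r,t,y$ be a fork, and let $C$ be the component of $r$. Suppose that the conclusion fails for $C$ and every outcome. Then, for each $y'\in Y$:

> (∗) If a vertex of $C$ has a child in $\mathcal A_{y'}$, all its children in $C$ belong to $\mathcal A_{y'}$.

Every member of $\mathcal A_{y'}$ other than $y'$ has a child in $\mathcal A_{y'}$. So a walk within $C$ can leave $\mathcal A_{y'}$ only from $y'$.

Since $r\Rightarrow y$, the vertex $r$ has a child in $\mathcal A_y$. A walk witnessing $r\Rightarrow t$ lies in $C$, so by (∗) its second vertex is in $\mathcal A_y$. It does not have $y$ as an intermediate vertex. Hence $t\in\mathcal A_y$, and in particular $t\in Y$. A walk within $C$ from $t$ to $S$ must leave $\mathcal A_y$, so $y\in C$.

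We may now exchange the roles of $t$ and $y$, obtaining $y\in\mathcal A_t$. As $t\ne y$, there is a walk of positive length from $y$ through $t$ back to $y$ that avoids $S$. Thus $y$ itself has a child in $\mathcal A_y$. By (∗), no walk within $C$ leaves $\mathcal A_y$. This is impossible, since $C$ meets $S$. Q.E.D.

Take $k,i,j,y$ from the lemma, and let $B$ be admissible. Let $T=(I-B)^{-1}$. Let $T'$ equal $(I-B_{S^cS^c})^{-1}$ on $S^c\times S^c$ and zero elsewhere. Define row vectors
$$\delta=T_{k\cdot}-T'_{k\cdot},\qquad \pi=T'_{y\cdot}.$$
Then $\delta_l$ is the sum of the weights of the walks from $l$ to $k$ that meet $S$. Likewise $\pi_l$ is the sum over walks from $l$ to $y$ that avoid $S$.

When $B$ is positive on all arrows, Lemma 2 gives $\delta_i\pi_j>0$ and $\delta_j\pi_i=0$. So the rational function $\delta_i\pi_j-\delta_j\pi_i$ is nonzero for almost every $B$. Fix such a $B$.

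For $\eta>0$, there is a $V\times2$ matrix $A$, zero outside rows $i$ and $j$, with
$$\delta A=(\eta,0),\qquad \pi A=(0,\eta).$$
For small $\eta$, the matrix $\operatorname{Cov}(N)-AA^{\top}$ is positive definite. We may then write $N=N^\circ+AZ$, where $N^\circ$ is Gaussian and $Z$ is an independent standard normal vector in the plane.

The twin is made by rotating $Z$. Rotating errors while preserving their distribution is a familiar device (Hyvärinen and Pajunen 1999; Benkard and Berry 2006). Here the rotation must be carried by two existing arrows, without the equations referring to $c$.

Put $\chi=e^{-(Z_1^2+Z_2^2)/2}$. Let $\Theta$ be a smooth function with $|\Theta'|\le\omega$. Let $Z(\tau)$ be $Z$ rotated through the angle $\chi\Theta(\tau)$. For each fixed $\tau$, the vector $Z(\tau)$ is standard normal. Moreover,
$$\dot Z_1(\tau)=-\chi\,\Theta'(\tau)Z_2(\tau),\qquad|\dot Z(\tau)|\le\omega.$$
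For small $\omega$, the equation
$$x_k=\tau+T_{k\cdot}AZ(\tau)\tag{6}$$
defines a smooth function $\tau(x_k)$ with derivative between $0$ and $2$. Define
$$\tilde F(x)=Bx+N^\circ+AZ(\tau(x_k)).$$
Only the slopes on $k\to i$ and $k\to j$ have changed, and they have changed by $O(\omega)$ uniformly. Rotation preserves length, so A₂ holds. Thus $\tilde F\in\mathcal S(L)$ for small $\omega$. We also require $\eta\omega<1$.

*Under variation of values,* the solution satisfies $X^c=T(N^\circ+c+AZ(\tau))$. Comparing its $k$th coordinate with (6) gives $\tau=T_{k\cdot}(N^\circ+c)$, which does not involve $Z$. So, conditionally on $N^\circ$, the vector $Z(\tau)$ is standard normal. The two systems agree on $V$.

*Under causal-law variation,* we have $X[z]=\ell(z)+T'(N^\circ+AZ(\tau))$, where $\ell$ is a linear map determined by $B$. Now (6) gives
$$\tau+\eta Z_1(\tau)=\sigma,\qquad\text{where }\sigma=(\ell(z)+T'N^\circ)_k.$$
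Call the solution $\tau_\sigma$. Then
$$X_y[z]=(\ell(z)+T'N^\circ)_y+\eta Z_2(\tau_\sigma).$$
In the linear system the last term is $\eta Z_2$, which has mean zero.

For fixed $\sigma$, put $e(\sigma)=E\,Z_2(\tau_\sigma)$. For a continuous $a$ of compact support, a change of variables gives
$$\int a(\sigma)e(\sigma)\,d\sigma=\int E\Big[a\big(\tau+\eta Z_1(\tau)\big)Z_2(\tau)\big(1-\eta\chi\Theta'(\tau)Z_2(\tau)\big)\Big]\,d\tau.$$
For each $\tau$ we may replace $Z(\tau)$ by $Z$. The term linear in $Z_2$ then vanishes by symmetry. Substituting $\sigma=\tau+\eta Z_1$ in the other term, and using continuity, we obtain
$$e(\sigma)=-\eta\,E\big[\chi Z_2^2\,\Theta'(\sigma-\eta Z_1)\big].\tag{7}$$

Take $\Theta(\tau)=\omega\tau$. Since $E[\chi Z_2^2]=1/4$ and $N^\circ$ is independent of $Z$, the two values of $E\,X_y[z]$ differ by $\eta^2\omega/4$ for every $z$. So (c) fails, and Theorem 2 is proved. Q.E.D.

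### 3.3. An Invariant Claim That Is False.

Take $\Theta(\tau)=\frac14\sin\tau$, and define $\tau(x_s)$ by $x_s=\tau+Z_1(\tau)$. Consider
$$x_s=x_h+c_s,\qquad x_h=Z_1(\tau(x_s))+c_h,\qquad x_y=Z_2(\tau(x_s))+c_y.$$
The loop between $s$ and $h$ has gain at most $1/3$ in absolute value.

Under any variation of values, $\tau=c_s+c_h$. So $X_y-c_y$ is standard normal and independent of $(X_s,X_h)$. The claim that $s$ makes no difference to $y$ is exactly invariant. Yet (7) gives
$$E\,X_y[z]=-\tfrac1{16}e^{-1/4}\cos z.$$
Setting $s$ does make a difference to $y$, although no distribution obtained by varying values shows it.

## 4. Two Equations without Bounds on Slopes or Tails.

For two equations we can keep A₃ and replace A₁ and A₂ by a one-sided condition on the loop gain.

**Theorem 3.** *Consider systems*
$$x=f(y)+a,\qquad y=g(x)+b,$$
*where $(f,g)$ is a random pair of $C^1$ functions on $\mathbb R$ whose distribution does not depend on $(a,b)$. Suppose that $f'(y)g'(x)\le\kappa$ for all $x,y$ and all backgrounds, for some constant $\kappa<1$. Then there is a unique solution for each $(a,b)$. Among such systems, the distributions of the solution for all $(a,b)\in\mathbb R^2$ determine the joint distribution of $(g(x),f(y))$ for every $(x,y)$.*

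Let $x$ and $y$ be log price and log quantity, with $g$ a decreasing demand curve and $f$ an increasing inverse supply curve. The condition on the gain then holds automatically. So additive shifts of the two equations, if they have unrestricted range, identify the distribution of demand at every price, however the curves differ between markets.

*Proof.* The function $x\mapsto x-f(g(x)+b)$ has derivative at least $1-\kappa$. This gives existence and uniqueness. It also shows that $(x,y)\mapsto(x-f(y),\,y-g(x))$ is a diffeomorphism, with Jacobian $1-f'g'$.

Take two systems with the same distributions of solutions, and a $\kappa\in(0,1)$ that serves for both. Let $\mu$ be the difference of their distributions of $(f,g)$. On $\mathbb R^4$, with coordinates $p=(x,w,y,v)$, define the tempered distribution
$$\rho(\Phi)=\iiint\Phi(x,g(x),y,f(y))\,dx\,dy\,d\mu.$$

Let $\Phi\in C_c^\infty$. Changing variables to $(a,b)$, as in (1), gives $\iiint\Phi_{wv}(1-f'g')\,dx\,dy\,d\mu=0$. For each pair of curves, two integrations by parts give
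$$\iint\Phi_{wv}f'g'\,dx\,dy=-\iint\Phi_{xv}f'\,dx\,dy=\iint\Phi_{xy}\,dx\,dy.$$
Hence
$$\rho(\Phi_{wv}-\Phi_{xy})=0,\tag{8}$$
and by density this holds for all Schwartz $\Phi$. Thus $\rho$ satisfies the ultrahyperbolic equation studied by John (1938).

Let $\zeta=(\xi,\alpha,\eta,\beta)$ be dual to $p$, and write $\check A(p)=\int A(\zeta)e^{ip\cdot\zeta}d\zeta$. On $\{\alpha\beta\ne0\}$ put $\theta=\xi\eta/(\alpha\beta)$. We show that $\rho(\check A)=0$ for every $A\in C_c^\infty(\{\alpha\beta\ne0\})$.

By (8), this holds whenever $A$ is $\theta-1$ times such a function. In particular it holds when the support of $A$ avoids $\{\theta=1\}$. By a partition of unity, we may therefore assume that $\theta>\kappa$ on the support of $A$.

Put $A_t=\theta^{it}A$. Since $(\theta^{it}-1)/(\theta-1)$ is smooth for $\theta>0$,
$$\rho(\check A_t)=\rho(\check A)\quad\text{for all real }t.\tag{9}$$
The phase $p\cdot\zeta+t\log\theta$ is stationary only when
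$$p/t=(-1/\xi,\ 1/\alpha,\ -1/\eta,\ 1/\beta).$$
As $\zeta$ ranges over the support of $A$, these points form a compact set. Choose a compact neighborhood $K$ of it on which $xy\ne0$ and $wv/(xy)>\kappa$.

The Hessian of $\log\theta$ is diagonal and nonsingular. So the standard estimates for nondegenerate and nonstationary phase in four dimensions (Stein 1993, chap. VIII) give, for $t\ge1$,
$$|\check A_t(p)|\le\text{const}\cdot t^{-2}\ \text{ for all }p,\qquad|\check A_t(p)|\le\text{const}\cdot(t+|p|)^{-3}\ \text{ for }p\notin tK.$$
The projection of $tK$ to the $(x,y)$-plane has area $O(t^2)$. Consequently
$$\iint|\check A_t(x,g(x),y,f(y))|\,dx\,dy\tag{10}$$
is bounded uniformly in $t\ge1$, $f$, and $g$.

For a fixed pair of curves, the mean value theorem gives
$$\frac{(g(x)-g(0))(f(y)-f(0))}{xy}\le\kappa.$$
So the surface $w=g(x)$, $v=f(y)$ misses $tK$ for all large $t$. Otherwise, dividing by $t$ and taking a limit would give a point of $K$ with $wv/(xy)\le\kappa$. Hence (10) tends to zero. Dominated convergence and (9) give $\rho(\check A)=0$.

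Finally, take $A=A_1(\xi,\eta)A_2(\alpha,\beta)$. It follows that the bounded continuous function
$$\int e^{i(\alpha g(x)+\beta f(y))}\,d\mu$$
vanishes whenever $\alpha\beta\ne0$, and so vanishes everywhere. The two joint distributions have the same characteristic function. Q.E.D.

## 5. Final Remark.

These results concern exact distributions and exogenous causes of unrestricted range. They give no bounds for finite samples. Nor do they settle Cartwright's practical problem of recognizing which kind of variation a given procedure produces.

They do settle, for the systems considered, when the difference limits what can be learned. If there is no fork, variation of values supplies the whole effect, even with hidden common causes, nonlinear laws, and feedback from outcome to cause. This supports Cartwright's emphasis on variation well beyond the systems she studied. If there is a fork, a hypothesis can predict the distribution of every variable under every variation of values and still be wrong about what setting the cause would do. To use such evidence we then need further assumptions, or an experiment of another kind.
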